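\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{rrule}{Reduction Rule}
\newtheorem{construction}{Construction}
\newtheorem{example}{Example}

\newcommand{\ra}{\textsc{Reachable Assignment}}
\newcommand{\ro}{\textsc{Reachable Object}}
\newcommand{\sra}{\textsc{Shortest Reachable Assignment}}
\newcommand{\Oh}{\mathcal{O}}

\title{On Shortest Sequences of Rational Swaps in Cycles and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \ra{}, each agent of a social network holds one object, and two neighbors may swap their objects if both strictly gain. The task is to decide whether such swaps can lead to a given target assignment. M\"uller and Bentert solved this problem in polynomial time on cycles. We ask how many swaps are needed.
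We show that minimizing this number is NP-hard on cycles, and we give a $(1+\varepsilon)$-approximation in $2^{\Oh(1/\varepsilon)}n^3$ time for cycles with $n$ agents. Thus, for every $c>0$, the ratio $1+c/\log n$ is attainable in polynomial time. Under the Gap Exponential Time Hypothesis both bounds are optimal: there is no $2^{o(1/\varepsilon)}n^{\Oh(1)}$-time scheme and no polynomial-time $(1+o(1/\log n))$-approximation.
We further classify all graph classes closed under topological minors. Minimizing the number of swaps takes polynomial time if the 2-connected subgraphs have bounded size, and is NP-hard otherwise. For this we prove that \ra{} itself is NP-complete on the graphs $K_{2,t}$.
\end{abstract}

\section{Introduction}
In a housing market, every agent owns one indivisible object and would like to trade it for a better one~\cite{SS74}. Gourv\`es et al.~\cite{GLW17} proposed a decentralized version in which trades are \emph{rational swaps}: two neighbors in a social network exchange their objects, and both are better off afterwards. \ra{} asks whether rational swaps can produce a given assignment, and \ro{} asks whether they can bring a given object to a given agent. Since every trade takes effort, it is natural to ask for the \emph{fewest} rational swaps that produce a given assignment. We call this problem \sra.

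Gourv\`es et al.~\cite{GLW17} proved that \ra{} is NP-complete in general and polynomial-time solvable on trees. M\"uller and Bentert~\cite{MB20} gave an $\Oh(n^3)$-time algorithm for cycles and proved NP-hardness for cliques. Their algorithm reduces to 2-SAT, as do the algorithms for \ro{} on paths by Bentert et al.~\cite{BCFW19} and by Huang and Xiao~\cite{HX19}. Li et al.~\cite{LPS21} studied a variant with a network on the objects. The number of swaps appears as a parameter for \ro{} in the work of Saffidine and Wilczynski~\cite{SW18}, and Ito et al.~\cite{Ito22} asked about shortest sequences in a model with dichotomous preferences. We know of no earlier study of \sra{} on cycles. If preferences are dropped, then the problem becomes \textsc{Token Swapping}. That problem is NP-hard on trees~\cite{Aich22}, but polynomial-time solvable on cycles~\cite{Jer85} and on complete bipartite graphs~\cite{Yam15}. For rational swaps, all three answers turn out to be reversed.

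On a tree every object has only one route, so all solutions have the same length. On a cycle, M\"uller and Bentert observed that all solutions send the same number of objects clockwise. Their lengths can differ nevertheless (see Figure~\ref{fig:example}), even by a factor of $n-1$. We show that a shortest solution on a cycle is NP-hard to find, but can be approximated within $1+\varepsilon$ in $2^{\Oh(1/\varepsilon)}n^3$ time. Under the Gap Exponential Time Hypothesis (Gap-ETH), this dependence on $\varepsilon$ is optimal, and so is the resulting polynomial-time ratio $1+\Theta(1/\log n)$ (Theorems~\ref{thm:scheme} and~\ref{thm:lower}). We then show that on a class closed under topological minors, the problem is polynomial-time solvable if the blocks have bounded size and NP-complete otherwise (Theorem~\ref{thm:dichotomy}).

\begin{figure}[t]
\centering
\begin{tabular}{l@{\qquad\qquad}l}
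0: $x_3\succ x_2\succ x_1\succ$ \fbox{$x_0$} & 2: $x_1\succ x_0\succ x_3\succ$ \fbox{$x_2$}\\[3pt]
1: $x_2\succ x_3\succ x_0\succ$ \fbox{$x_1$} & 3: $x_0\succ x_1\succ x_2\succ$ \fbox{$x_3$}
\end{tabular}
\caption{An instance on the cycle $(0,1,2,3)$. Initial objects are boxed, and every agent's target is its favorite object. Swapping over the edges $12$ and $30$ is a solution of length two. Swapping over $01,23,12,30,01,23$ is a solution of length six.}
\label{fig:example}
\end{figure}

The approximation scheme is developed in three steps. We first describe solutions by the directions in which the objects travel. We then express the feasible choices of directions by 2-SAT formulas. These two steps follow the plan of M\"uller and Bentert, with short proofs of the statements in the form we need. In the third step, we cut the cycle into segments whose directions can only be reversed as a whole, and we show that all short segments together have little influence on the length. The lower bounds come from a converse of the second step: cycles can simulate 2-SAT formulas so that each true variable costs a fixed number of extra swaps. The classification requires one more reduction, which shows that \ra{} is NP-complete on $K_{2,t}$, and hence on networks in which two agents cover all edges.

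\section{Preliminaries and Preprocessing}
We write $[a,b]$ for the set of integers from $a$ to $b$. A \emph{block} of a graph is a maximal 2-connected subgraph or a bridge. For other graph-theoretic notions we refer to Diestel~\cite{Die17}.

An instance of \ra{} consists of a graph $G$ on a set $N$ of $n$ agents, a set $X$ of $n$ objects, a strict linear order $\prec_i$ on $X$ for each agent $i$, and two bijections $\sigma_0,\sigma\colon N\to X$, the initial and the target assignment. Here $p\prec_i q$ means that $i$ prefers $q$ to $p$. Objects omitted from a preference list are ranked below the agent's initial object. A \emph{swap} exchanges the objects of two adjacent agents. It is \emph{rational} if both prefer the object they receive to the one they give. A \emph{solution} is a sequence of rational swaps that transforms $\sigma_0$ into $\sigma$, and its \emph{length} is the number of swaps.

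\begin{center}
\begin{minipage}{0.95\textwidth}
\sra\\[2pt]
\begin{tabularx}{\textwidth}{@{}lX@{}}
\textbf{Input:} & An instance of \ra{} and an integer $\lambda$.\\
\textbf{Question:} & Is there a solution of length at most $\lambda$?
\end{tabularx}
\end{minipage}
\end{center}

A \emph{$\rho$-approximation} either reports correctly that there is no solution or returns a solution that is at most $\rho$ times as long as a shortest one. No agent ever takes back an object. This gives the following standard observation, which also places both problems in NP.

\begin{observation}\label{obs:path}
In a solution, every object travels along a simple path. Hence every solution has length at most $n(n-1)/2$.
\end{observation}

\begin{example}
Take a cycle of even length $n$ with perfect matchings $M_1$ and $M_2$. Swap over all edges of $M_1,M_2,M_1,\dots$ for $n-1$ rounds. No object visits an agent twice, so all these swaps are rational if every agent ranks the objects in their order of arrival. The same assignment is then also reached rationally by a single round on $M_2$. The two solutions have lengths $n(n-1)/2$ and $n/2$.
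\end{example}

We use Gap-ETH~\cite{Din16,MR17} in the following form. There are constants $\delta,\kappa>0$ such that no $\Oh(2^{\kappa M})$-time algorithm can distinguish satisfiable 3-SAT formulas with $M$ clauses from those in which every truth assignment violates at least $\delta M$ clauses.

Our algorithms first apply the following rule. It preserves the set of solutions because an agent gains with every swap it takes part in.

\begin{rrule}\label{rr}
If $\sigma(i)\prec_i\sigma_0(i)$ for some agent $i$, then reject. If $\sigma(i)=\sigma_0(i)$, then delete agent $i$ and its object.
\end{rrule}

\section{An Approximation Scheme for Cycles}\label{sec:scheme}
In this section, $G$ is the cycle with agents $0,\dots,n-1$ in clockwise order, and each object is named after its initial holder. If Reduction Rule~\ref{rr} deletes an agent, then a forest remains, and the instance is solved exactly by the algorithm for trees~\cite{GLW17}. We therefore assume that every object has to move. Subsection~\ref{sub:directions} describes the solutions, Subsection~\ref{sub:sat} constructs the 2-SAT formulas, and Subsection~\ref{sub:segments} compares the lengths of different solutions.

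\subsection{Directions on the Unrolled Cycle}\label{sub:directions}
We unroll the cycle and track signed displacements, as is customary for sorting on cycles~\cite{Jer85}. Each integer $z$ denotes a copy of agent $z\bmod n$ and also a copy of object $z\bmod n$. A swap is performed on all copies of its edge at once, and clockwise now means to the right.

For $p\in\mathbb Z$, let $f(p)$ be the integer with $p<f(p)<p+n$ that is a copy of the target holder of $p$. Then $f$ is a bijection of $\mathbb Z$ with $f(p+n)=f(p)+n$, and
\[
k:=\frac1n\sum_{p=0}^{n-1}\bigl(f(p)-p\bigr)
\]
is an integer in $[1,n-1]$.

\begin{definition}
A \emph{selection} is a map $\gamma\colon\mathbb Z\to\{0,1\}$ of period $n$. We set $R_\gamma:=\gamma^{-1}(1)$ and $L_\gamma:=\gamma^{-1}(0)$. The \emph{destination} $d(p)$ of $p$ is $f(p)$ if $p\in R_\gamma$ and $f(p)-n$ if $p\in L_\gamma$. A \emph{$\gamma$-sequence} is a sequence of swaps, rational or not, that takes every object to its destination, moving objects in $R_\gamma$ only to the right and objects in $L_\gamma$ only to the left. The selection \emph{yields} $\sigma$ if some $\gamma$-sequence consists of rational swaps.
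\end{definition}

By Observation~\ref{obs:path}, every solution is a $\gamma$-sequence for exactly one selection $\gamma$. To count left-moving objects, define $h_\gamma\colon\mathbb Z\to\mathbb Z$ by
\[
h_\gamma(0)=0\qquad\text{and}\qquad h_\gamma(z+1)=h_\gamma(z)+1-\gamma(z).
\]

\begin{definition}
Let $p<q$. The pair $(p,q)$ is an \emph{inversion} if $f(p)>f(q)$. It is a \emph{meeting pair} of $\gamma$ if $p\in R_\gamma$, $q\in L_\gamma$, and $f(q)<f(p)+n$. For a meeting pair we set $e_\gamma(p,q):=p+h_\gamma(q)-h_\gamma(p)$.
\end{definition}

The first lemma ignores the preferences. Condition (C1) is the invariant mentioned in the introduction, and the procedure in the proof is a version of \texttt{Greedy Swap}~\cite{MB20}.

\begin{lemma}\label{lem:sequence}
A $\gamma$-sequence exists if and only if
\begin{enumerate}
\item[(C1)] $h_\gamma(n)=k$, and
\item[(C2)] $\gamma(p)\ne\gamma(q)$ for every inversion $(p,q)$.
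\end{enumerate}
In this case one can be computed in $\Oh(n^3)$ time. Every $\gamma$-sequence swaps exactly the meeting pairs. It swaps each such pair $(p,q)$ once, over the edge $\{e,e+1\}$ with $e=e_\gamma(p,q)$, and its length is
\[
\ell(\gamma):=\sum_{p\in R_\gamma\cap[0,n-1]}\bigl(f(p)-p\bigr).
\]
\end{lemma}
\begin{proof}
Consider a $\gamma$-sequence. Each swap on the cycle moves one object clockwise and one counter-clockwise. This gives the formula for the length. It also gives
\[
0=\sum_{p=0}^{n-1}\bigl(d(p)-p\bigr)=kn-h_\gamma(n)\,n,
\]
which is (C1). Two objects change their relative order on the line only when they are swapped, and then the left one is in $R_\gamma$ and the right one is in $L_\gamma$. So objects with the same direction keep their order, which is (C2). Moreover, $p\in R_\gamma$ and $q\in L_\gamma$ are swapped at most once, and they are swapped if and only if $p<q$ and $d(q)<d(p)$, that is, if and only if they form a meeting pair. Since the objects in $L_\gamma$ keep their order, the objects swapped with $p$ before $q$ are exactly the $h_\gamma(q)-h_\gamma(p)$ elements of $L_\gamma$ strictly between $p$ and $q$. Thus $p$ is at $e_\gamma(p,q)$ when it is swapped with $q$.

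Now assume (C1) and (C2). As long as some object $p$ is immediately to the left of an object $q$ with $d(p)>d(q)$, swap them. A swap puts its pair into the order of the destinations and affects no other pair, apart from its translates. So $p$ and $q$ have not been swapped before, and $p<q$. By (C2) their directions differ. If $p\in L_\gamma$ and $q\in R_\gamma$, then $d(p)<p<q<d(q)$, which is false. Hence $(p,q)$ is a meeting pair, and both objects move in their prescribed directions. Meeting pairs satisfy $q<p+2n$, so the process stops after $\Oh(n^2)$ swaps, each found in $\Oh(n)$ time.

At the end, the map that sends each position to the destination of the object there is an increasing bijection of $\mathbb Z$, and thus a translation. The remaining signed displacements sum to zero over a period. Indeed, this holds initially by (C1) and is preserved by swaps. Hence the translation is the identity.
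\end{proof}

Consequently, $\gamma$ yields $\sigma$ if and only if it satisfies (C1), (C2), and
\begin{enumerate}
\item[(C3)] $p\prec_e q$ and $q\prec_{e+1}p$ for every meeting pair $(p,q)$, where $e=e_\gamma(p,q)$.
\end{enumerate}
In that case, every $\gamma$-sequence is a solution. Our task is to minimize $\ell(\gamma)$ subject to (C1)--(C3).

\subsection{Describing the Solutions by 2-SAT}\label{sub:sat}
Condition (C3) involves many objects at once, because $e_\gamma(p,q)$ does. To remove this dependence, we use the known fact that the preferences determine where two objects are swapped~\cite{BCFW19,MB20}. For $p<q$ with $f(q)<f(p)+n$, let $I:=[\max\{p,f(q)-n\},\min\{q,f(p)\}]$ and
\[
e^*(p,q):=\min I-1+\bigl|\{z\in I\mid p\prec_z q\}\bigr|.
\]

\begin{lemma}\label{lem:edge}
If $\gamma$ yields $\sigma$, then $e_\gamma(p,q)=e^*(p,q)$ for every meeting pair $(p,q)$.
\end{lemma}
\begin{proof}
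The interval $I$ consists of the agents visited by both objects, and it contains $e:=e_\gamma(p,q)$. An agent $z\in I$ with $z\le e$ holds $p$ before $q$, so $p\prec_z q$. An agent $z\in I$ with $z>e$ holds $q$ before $p$, so $q\prec_z p$.
\end{proof}

Since $1\le k\le n-1$, every selection with (C1) has an $x\in[0,n-1]$ with $\gamma(x-1)=1$ and $\gamma(x)=0$. Choosing $x$ corresponds to guessing the first swap in~\cite{MB20}.

\begin{proposition}\label{prop:sat}
For each $x\in[0,n-1]$, one can construct in $\Oh(n^2)$ time a 2-SAT formula $\phi_x$ on the variables $\gamma(0),\dots,\gamma(n-1)$ whose satisfying assignments are exactly the selections that yield $\sigma$ and have $\gamma(x-1)=1$ and $\gamma(x)=0$.
\end{proposition}
\begin{proof}
By symmetry let $x=0$, and call the selections in the statement \emph{good}. We first compute numbers $H(z,c)$ for $z\in[0,n-1]$ and $c\in\{0,1\}$ such that
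\begin{equation}\label{eq:H}
h_\gamma(z)=H(z,\gamma(z))
\end{equation}
for every good $\gamma$. Set $H(0,c):=0$ and $H(n-1,c):=k$. For $0<z<n-1$ there are four cases. In each of them, consider a good $\gamma$ with $\gamma(z)=c$, and note that $h_\gamma(-1)=0$ and $h_\gamma(n)=k$.
\begin{enumerate}
\item If $c=0$ and $f(z)<f(n-1)$, then $(-1,z)$ is a meeting pair. By Lemma~\ref{lem:edge} we can set $H(z,0):=e^*(-1,z)+1$.
\item If $c=1$ and $f(z)>f(0)$, then $(z,n)$ is a meeting pair. By Lemma~\ref{lem:edge} we can set $H(z,1):=z+k-e^*(z,n)$.
\item Let $c=0$ and $f(z)>f(n-1)$, and let $z<r<n-1$. If $f(r)>f(n-1)$, then $(r,n-1)$ is an inversion and $\gamma(r)=0$. Otherwise $(z,r)$ is an inversion and $\gamma(r)=1$. We set $H(z,0):=k-|\{r\in[z,n-1]\mid f(r)>f(n-1)\}|$.
\item Let $c=1$ and $f(z)<f(0)$, and let $0<r<z$. If $f(r)<f(0)$, then $(0,r)$ is an inversion and $\gamma(r)=1$. Otherwise $(r,z)$ is an inversion and $\gamma(r)=0$. We set $H(z,1):=|\{r\in[0,z-1]\mid f(r)\ge f(0)\}|$.
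\end{enumerate}
Each value takes $\Oh(n)$ time. Extend $H$ to all integers by $H(z+n,c)=H(z,c)+k$. The formula $\phi_0$ expresses the following conditions:
\begin{enumerate}
\item[(a)] $\gamma(0)=0$ and $\gamma(n-1)=1$;
\item[(b)] $H(z+1,\gamma(z+1))=H(z,\gamma(z))+1-\gamma(z)$ for each $z\in[0,n-2]$;
\item[(c)] condition (C2);
\item[(d)] condition (C3), with $e$ replaced by the constant $p+H(q,0)-H(p,1)$.
\end{enumerate}
In (c) and (d) it suffices to consider $0\le p<n$ and $p<q<p+2n$. So there are $\Oh(n^2)$ constraints, each on at most two variables, and each is a conjunction of at most four 2-SAT clauses.

A good selection satisfies (a)--(d) by~\eqref{eq:H}. Conversely, let $\gamma$ satisfy (a)--(d). By (b) and induction, \eqref{eq:H} holds on $[0,n-1]$. With (a) we get $h_\gamma(n)=h_\gamma(n-1)=k$. Thus (C1) holds, and \eqref{eq:H} extends to all integers. Now (d) is (C3), so $\gamma$ is good.
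\end{proof}

\subsection{Segments and the Length of a Solution}\label{sub:segments}
The \emph{inversion graph} has vertex set $\mathbb Z$ and the inversions as edges. By (C2), two selections that yield $\sigma$ are equal or complementary on each of its connected components.

\begin{lemma}\label{lem:segments}
If the inversion graph is disconnected, then some interval $W$ of $n$ integers is a union of components. Each of these components is an interval $B$ with $f(B)=B+k$.
\end{lemma}
\begin{proof}
If $(p,q)$ is an inversion and $p<r<q$, then $(p,r)$ or $(r,q)$ is an inversion. So all components are intervals. Call $c$ a \emph{cut} if $c$ and $c+1$ lie in different components. A cut $c$ exists, and $c+n$ is a cut as well, so we can take $W=[c+1,c+n]$.

For any cut $c$, all values of $f$ on $(-\infty,c]$ are smaller than all its other values. As $f$ is a bijection, it maps $(-\infty,c]$ onto $(-\infty,c']$ for some $c'$. By periodicity it maps $[c+1,c+n]$ onto $[c'+1,c'+n]$, and summing the displacements gives $c'=c+k$. Applying this to two consecutive cuts proves the last claim.
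\end{proof}

We call the components in $W$ \emph{segments}. The next lemma is the reason why an approximation scheme exists. Reversing a short segment changes the length by much less than the number of swaps that its objects must perform with other segments anyway.

\begin{lemma}\label{lem:short}
Suppose that the inversion graph is disconnected, and let $0<\eta<1$. If $\gamma$ and $\gamma'$ yield $\sigma$ and agree on all segments with more than $\eta n$ objects, then
\[
\ell(\gamma')\le\Bigl(1+\frac{4\eta}{1-\eta}\Bigr)\ell(\gamma).
\]
\end{lemma}
\begin{proof}
For a segment $B$, let
\[
\Delta_\gamma(B):=\sum_{p\in B\cap R_\gamma}\bigl(f(p)-p-k\bigr)
\qquad\text{and}\qquad
\mu(B):=\min\{|B\cap R_\gamma|,|B\cap L_\gamma|\}.
\]
By (C1), $W$ contains $n-k$ objects of $R_\gamma$. Hence $\ell(\gamma)=k(n-k)+\sum_B\Delta_\gamma(B)$, and likewise for $\gamma'$. Since $f(B)=B+k$, the numbers $f(p)-p-k$ with $p\in B$ sum to zero and have absolute value less than $|B|$. So their sum over $B\cap L_\gamma$ is $-\Delta_\gamma(B)$. It follows that $\Delta_{\gamma'}(B)=\pm\Delta_\gamma(B)$ and $|\Delta_\gamma(B)|\le\mu(B)|B|$. Therefore
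\begin{equation}\label{eq:upper}
\ell(\gamma')-\ell(\gamma)\le 2\eta n\sum_{|B|\le\eta n}\mu(B).
\end{equation}

Now let $p\in R_\gamma$ and $q\in L_\gamma$ lie in different segments. If $p<q$, then $q<p+n$ and $(q,p+n)$ is not an inversion, so $(p,q)$ is a meeting pair. If $q<p$, then $f(q)<f(p)$, so $(p,q+n)$ is a meeting pair. In both cases the two objects are swapped on the cycle. Each object in $W\setminus B$ forms such a pair with at least $\mu(B)$ objects of $B$. Summing over all $B$ counts each pair at most twice, so
\begin{equation}\label{eq:lower}
2\ell(\gamma)\ge\sum_B\mu(B)(n-|B|)\ge(1-\eta)\,n\sum_{|B|\le\eta n}\mu(B).
\end{equation}
The claim follows from~\eqref{eq:upper} and~\eqref{eq:lower}.
\end{proof}

We now combine Proposition~\ref{prop:sat} and Lemma~\ref{lem:short}.

\begin{theorem}\label{thm:scheme}
For $0<\varepsilon\le1$, \sra{} on cycles has a $(1+\varepsilon)$-approximation that runs in $\Oh(2^{5/\varepsilon}n^3)$ time. In particular, for every constant $c>0$ it has a polynomial-time $(1+c/\log n)$-approximation.
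\end{theorem}
\begin{proof}
Let $\eta:=\varepsilon/5$. Inversions $(p,q)$ satisfy $q<p+n$, so the cuts can be found in $\Oh(n^3)$ time. If the inversion graph is connected, let $Z:=\{0\}$. Otherwise, let $Z$ contain one object from each segment with more than $\eta n$ objects. In both cases $|Z|\le5/\varepsilon$.

For each $x\in[0,n-1]$ and each choice of directions for $Z$, add these directions to $\phi_x$ as unit clauses and solve the formula in $\Oh(n^2)$ time~\cite{APT79}. If no formula is satisfiable, then there is no solution. Otherwise, take a selection with the smallest value of $\ell$ among those found, and return the sequence given by Lemma~\ref{lem:sequence}.

Let $\gamma$ be the selection of a shortest solution. It satisfies one of the formulas. The selection $\gamma'$ found for this formula yields $\sigma$ and agrees with $\gamma$ on every component that meets $Z$. If the inversion graph is connected, then $\gamma'=\gamma$. Otherwise Lemma~\ref{lem:short} applies, and $4\eta/(1-\eta)\le\varepsilon$.
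\end{proof}

\section{Matching Lower Bounds for Cycles}\label{sec:lower}
In this section we show that cycles can simulate 2-SAT formulas, and we derive the lower bounds from this. A 2-SAT formula on variables $x_0,\dots,x_{m-1}$ is \emph{spread} if each clause consists of literals of two variables $x_I$ and $x_J$ with $2\le J-I\le m-2$, and no two clauses use the same pair of variables. Each variable will become a segment with two halves, one of which moves right while the other moves left.

\begin{construction}\label{con:cycle}
Let $\psi$ be a spread formula with $m\ge2$ variables, and let $b\ge1$ be an integer. The cycle has $n=2bm$ agents. For $i=bJ+s$ with $J\in\mathbb Z$ and $s\in[0,b-1]$, the two objects of \emph{rank} $i$ are
\[
u_i^1:=2bJ+s\qquad\text{and}\qquad u_i^0:=2bJ+b+s.
\]
The target assignment is given by $f(u_i^1):=u_i^0+bm$ and $f(u_i^0):=u_i^1+bm$.

Each agent $z$ gives a score to every object and prefers higher scores, with ties broken arbitrarily. Its initial object has score $-\infty$ and its target object has score $+\infty$. Every other object has exactly one copy $p$ with $f(p)-n<z<f(p)$. If this copy has rank $i$, then the \emph{base score} of the object is
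\[
z-2i\quad\text{if }p<z,\qquad\qquad 2i+1-z\quad\text{if }p>z.
\]

Finally, consider each clause, and let it be falsified by $x_I=c$ and $x_J=c'$, where $I<J$. Its \emph{triple} is
\[
(z,p,q):=\bigl(bI+bJ,\ u_{bI}^{c},\ u_{bJ}^{1-c'}\bigr).
\]
At agent $z$, raise the score of $p$ by $2/3$ and lower the score of $q$ by $2/3$.
\end{construction}

The displacements $f(p)-p$ are $bm\pm b$, so they lie in $[1,n-1]$, and $k=bm$. Shifting an object by $n$ raises its rank by $n/2$, so the base scores do not depend on which copy of the agent is used. For the triple of a clause, $2\le J-I\le m-2$ gives
\begin{equation}\label{eq:triple}
p<2b(I+1)\le z<2bI+bm\le f(p)
\quad\text{and}\quad
f(q)-n<2b(J+1)-bm\le z<2bJ\le q.
\end{equation}
Thus $p$ and $q$ are the copies that define the two base scores at $z$. Also, $z\in[0,n-1]$, and $z$ together with the rank of $p$ or of $q$ determines the clause. Hence no score is changed twice.

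\begin{proposition}\label{prop:simulate}
In Construction~\ref{con:cycle}, the selections that yield $\sigma$ are in bijection with the satisfying assignments of $\psi$. The selection $\gamma_\alpha$ of an assignment $\alpha$ with $|\alpha|$ true variables satisfies
\[
\ell(\gamma_\alpha)=b^2\bigl(m(m-1)+2|\alpha|\bigr).
\]
\end{proposition}
\begin{proof}
The inversions are exactly the pairs $(u_i^1,u_j^0)$ with $\lfloor i/b\rfloor=\lfloor j/b\rfloor$. So the selections with (C2) are the following selections $\gamma_\alpha$ for $\alpha\in\{0,1\}^m$. With $J=\lfloor i/b\rfloor\bmod m$, the object $u_i^{\alpha_J}$ moves right and the other object of rank $i$ moves left. Each $\gamma_\alpha$ satisfies (C1). The $b$ right-moving objects of variable $J$ each travel $bm+b$ steps if $\alpha_J=1$, and $bm-b$ steps otherwise. This gives the formula for the length. It remains to show that $\gamma:=\gamma_\alpha$ satisfies (C3) if and only if $\alpha$ satisfies $\psi$.

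Let $(p,q)$ be a meeting pair with ranks $i$ and $j$. We have $h_\gamma(2bJ)=bJ$ for all $J$. Within its segment, an object of rank $bJ+s$ is preceded by exactly $s$ objects of its own direction. Hence $h_\gamma(q)=j$ and $h_\gamma(p)=p-i$, and so
\[
e:=e_\gamma(p,q)=i+j.
\]
After a translation we may assume that $e\in[0,n-1]$. By Lemma~\ref{lem:sequence}, both objects visit both $e$ and $e+1$. Before the clauses are taken into account, the scores are therefore as follows.
\begin{center}
\begin{tabular}{lll}
agent & gives & receives\\ \hline
$e$ & $p$, with score $j-i$ or $-\infty$ & $q$, with score $j-i+1$ or $+\infty$\\
$e+1$ & $q$, with score $j-i$ or $-\infty$ & $p$, with score $j-i+1$ or $+\infty$
\end{tabular}
\end{center}
At these two agents, the clauses can only raise the score of $p$ and only lower the score of $q$. So agent $e+1$ always gains, and agent $e$ gains unless both of its scores were changed. If both were changed, then both changes come from the clause with $(bI,bJ)=(i,j)$, whose triple is therefore $(e,p,q)$. As $p$ moves right and $q$ moves left, $\alpha$ falsifies this clause.

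Conversely, let $\alpha$ falsify a clause with triple $(z,p,q)$. Then $p\in R_\gamma$ and $q\in L_\gamma$, so $(p,q)$ is a meeting pair by~\eqref{eq:triple}, and $e_\gamma(p,q)=bI+bJ=z$. At agent $z$, the score of $p$ exceeds that of $q$ by $1/3$. Thus (C3) fails.
\end{proof}

The parameter $b$ enlarges the instance without changing the ratios between the lengths of its solutions. This is what gives the last part of the following theorem.

\begin{theorem}\label{thm:lower}
\sra{} is NP-complete on cycles, even if the target assignment is known to be reachable. Under Gap-ETH, the problem on cycles has
\begin{enumerate}
\item[(i)] no $(1+\varepsilon)$-approximation scheme with running time $2^{o(1/\varepsilon)}n^{\Oh(1)}$, and
\item[(ii)] no polynomial-time $(1+\varepsilon(n))$-approximation with $\varepsilon(n)=o(1/\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F$ be a graph with vertex set $[0,\nu-1]$ and vertex cover number $\tau(F)$. Let $m:=2\nu$, and let $\psi$ have the clause $x_{2v}\vee x_{2w}$ for each edge $\{v,w\}$ of $F$. This formula is spread and satisfiable. By Proposition~\ref{prop:simulate}, a shortest solution has length
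\[
b^2\bigl(m(m-1)+2\tau(F)\bigr).
\]
With $b=1$, this is a reduction from \textsc{Vertex Cover}.

Now take a 3-SAT formula with $M$ clauses, repeating literals so that each clause has exactly three. As in the classical reduction~\cite{Kar72}, let $F$ have one vertex per occurrence of a literal, and join two occurrences if they are complementary or belong to the same clause. The independence number of $F$ is the largest number of simultaneously satisfiable clauses, and $m=6M$. If the formula is satisfiable, then $\tau(F)=2M$ and the optimum is
\[
\Lambda:=b^2(36M^2-2M).
\]
If every assignment violates at least $\delta M$ clauses, then the optimum is at least $\Lambda+2\delta b^2M>(1+\frac{\delta}{18M})\Lambda$. So a $(1+\frac{\delta}{18M})$-approximation distinguishes the two cases.

For (i), choose $b=1$ and $\varepsilon=\delta/(18M)$. The scheme would then distinguish the cases in $2^{o(M)}$ time. For (ii), suppose that the construction and the algorithm together take $\Oh(n^a)$ time, and choose $b:=2^{\lceil\kappa M/(2a)\rceil}$. Then $\log n=\Theta(M)$, so $\varepsilon(n)\le\delta/(18M)$ for all large $M$. The running time is $2^{\kappa M/2}M^{\Oh(1)}$. Both conclusions contradict Gap-ETH.
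\end{proof}

The instance built from $F$ has exactly $2^\nu$ selections that yield $\sigma$ for each vertex cover of $F$. Counting vertex covers is \#P-hard~\cite{Val79}, and hence so is counting these selections.

\section{A Dichotomy for Classes Closed under Topological Minors}\label{sec:dichotomy}
We now turn to other networks. Subsection~\ref{sub:blocks} gives an exact algorithm for graphs with small blocks. Subsection~\ref{sub:hubs} proves hardness on $K_{2,t}$ and completes the classification.

\subsection{Networks with Small Blocks}\label{sub:blocks}
The following proposition extends the polynomial-time result for trees~\cite{GLW17}, which is the case $\beta=2$.

\begin{proposition}\label{prop:blocks}
If every block of $G$ has at most $\beta$ vertices, then \sra{} can be solved in $n^{\Oh(\beta)}$ time.
\end{proposition}
\begin{proof}
Apply Reduction Rule~\ref{rr} and reject if some object has to change its connected component. We can then assume that $G$ is connected. All simple paths between two given vertices use the same blocks in the same order, and they change blocks at the same cut vertices. Call an object \emph{mandatory} for agent $v$ if $v$ is its initial holder, its target holder, or one of the cut vertices separating these two. Any other object that visits $v$ arrives and leaves through the same block.

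Let $p_0\prec_v\dots\prec_v p_r$ be the mandatory objects of $v$. In a solution, $v$ holds all of them in this order. So we reject unless $p_0=\sigma_0(v)$ and $p_r=\sigma(v)$. \emph{Phase} $j$ of $v$ begins with giving away $p_{j-1}$ and ends with receiving $p_j$. The objects held in between are not mandatory, so all swaps of this phase take place in one block. This is the block through which $p_{j-1}$ has to leave $v$, and it does not depend on the solution. We assign the phase to this block.

A \emph{formal swap} consists of an edge $\{u,v\}$ and objects $p,q$ with $p\prec_u q$ and $q\prec_v p$. We say that $u$ gives $p$ and receives $q$, while $v$ does the opposite, regardless of who actually holds these objects. A \emph{local solution} for a block $B$ is a sequence of formal swaps on edges of $B$ in which every agent of $B$ runs through its phases assigned to $B$, in increasing order. Here, running through phase $j$ means performing a chain of formal swaps from $p_{j-1}$ to $p_j$, each of which gives away the object received in the previous one.

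The progress of an agent in a local solution is described by the object it has to give next, or by the fact that it has finished. Indeed, an object $p$ with $p_{j-1}\preceq_v p\prec_v p_j$ can only be given in phase $j$. So there are at most $(n+1)^\beta$ states, and breadth-first search finds a shortest local solution if one exists.

Every solution splits into local solutions, one for each block. It remains to show that any choice of local solutions can be merged into a solution. Order the blocks so that each one after the first shares exactly one agent with the union of its predecessors. Suppose that the local solutions of the predecessors have been merged so that every agent gives its objects in increasing order of preference. Let $v$ be the agent shared with the next block. Both the merged sequence and the next local solution list their swaps of $v$ in the right order, and they have no other agent in common. We interleave them by repeatedly finding the next swap of $v$ and advancing the sequence that contains it up to and including that swap. Afterwards we append what remains of both. This preserves the invariant.

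In the final sequence, the formal swaps of each agent $v$ form a single chain from $\sigma_0(v)$ to $\sigma(v)$. By induction along the sequence, every agent actually holds the object it is supposed to give. So the sequence is a solution, and the optimum is the sum of the local optima.
\end{proof}

\subsection{Networks with Two Hubs}\label{sub:hubs}
We call the two agents on the small side of $K_{2,t}$ the \emph{hubs} $a$ and $\bar a$. In our reduction, each hub works through a fixed list of tasks, some of which contain an optional swap. Inconsistent choices of optional swaps make each hub wait for the other. In this subsection, preference lists are written from worst to best. The first entry is the initial object and the last entry is the target object.

\begin{construction}\label{con:hubs}
Take a 3-SAT formula in which every variable occurs both positively and negatively. Order all occurrences of literals so that those of the same literal are consecutive.

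There is a \emph{gadget} for each variable and for each clause. It has one \emph{port} for each occurrence that belongs to it, and its ports are numbered $1,\dots,m$ in the chosen order. Thus each occurrence has two ports. The ports of a gadget are divided into intervals called \emph{runs}. A variable gadget has one run for each of its two literals, and in a clause gadget every port is a run of its own. The \emph{main hub} is $a$ for variable gadgets and $\bar a$ for clause gadgets. The other hub is the \emph{side hub} of the gadget.

A gadget with $m$ ports has its own objects $p_1,\dots,p_{m+1}$, $q_1,\dots,q_m$, $r_1,\dots,r_m$, and $s_0,\dots,s_m$. It has agents $w_0,\dots,w_m$ with the following lists, where $i_1<\dots<i_g$ are the first ports of its runs and $j\in[1,m]$:
\begin{align*}
w_0&\colon\ p_1,r_1,p_2,\dots,r_{m-1},p_m,\ q_{i_1},s_{i_1},\dots,q_{i_g},s_{i_g},\ s_0,\\
w_j&\colon\ q_j,r_j,p_{j+1},q_{j+1},s_{j+1},s_j &&\text{if $j$ is not the last port of its run},\\
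w_j&\colon\ q_j,r_j,p_{j+1},r_{j+1},\dots,r_m,p_{m+1},s_j &&\text{if $j$ is the last port of its run}.
\end{align*}
The gadget gives the following lists, called \emph{tasks}, to the hubs, again for $j\in[1,m]$:
\begin{align*}
\text{main hub:}&\quad \mathrm{Split}_j=(r_j,q_j,p_j), && \mathrm{Clean}=(s_0,s_1,\dots,s_m,p_{m+1}),\\
\text{side hub:}&\quad \mathrm{Early}_j=(s_j,q_j), && \mathrm{Late}_j=(p_{j+1},r_j).
\end{align*}
For each occurrence, a hub is the main hub of one port and the side hub of the other. It arranges the three resulting tasks in the order Early, Split, Late. It treats the occurrences in the chosen order and puts its Clean tasks at the end.

Let $T_1,\dots,T_z$ be the tasks of a hub in this order. We add new objects $y_0,\dots,y_z$ for this hub and give it the list
\[
y_0,\ T_1,\ y_1,\ T_2,\ \dots,\ T_z,\ y_z.
\]
For each task $T_i$ with first entry $u$ and last entry $v$, we add two \emph{helper} agents with the lists $(u,y_{i-1})$ and $(y_i,v)$. The edges join the two hubs to all agents that are not hubs.
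\end{construction}

No list repeats an object. Every object is the first entry of exactly one agent's list and the last entry of exactly one agent's list. So the construction gives an instance of \ra{} on some $K_{2,t}$.

\begin{lemma}\label{lem:complete}
If the formula is satisfiable, then the instance has a solution.
\end{lemma}
\begin{proof}
Fix a satisfying assignment. In each variable gadget, mark the run of the false literal. In each clause gadget, mark one port whose literal is true. Then each occurrence has at most one marked port.

A hub begins task $T_i$ by exchanging $y_{i-1}$ for the first entry of $T_i$ with one helper. It ends the task by exchanging the last entry for $y_i$ with the other helper. In between, for Early and Late tasks and for Split tasks of unmarked ports, it exchanges the first entry for the last entry with the current holder of the latter. For $\mathrm{Split}_j$ with $j$ marked, it exchanges $r_j$ for $q_j$ with $w_j$, and then $q_j$ for $p_j$ with the current holder of $p_j$.

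We process the occurrences in order. For an occurrence, let $P$ be an unmarked port and $Q$ the other port. We execute Early of $P$, Split of $Q$, Early of $Q$, Split of $P$, and then the two Late tasks. This respects the order of the tasks of both hubs. Moreover, Split precedes Early at every marked port, and it precedes Late at every port.

Consider a gadget with marked run $[i,i']$. By induction on the ports, all these exchanges are possible, and the agents of the gadget successively hold the following objects:
\begin{align*}
w_0&\colon\ p_1,r_1,\dots,r_{i-1},p_i,q_i,s_i,\\
w_j&\colon\ q_j,r_j,p_{j+1},q_{j+1},s_{j+1} &&\text{for } i\le j<i',\\
w_{i'}&\colon\ q_{i'},r_{i'},p_{i'+1},\dots,r_m,p_{m+1},\\
w_j&\colon\ q_j,s_j &&\text{for unmarked ports } j.
\end{align*}
In the Clean task, the main hub starts with $s_0$ and swaps with $w_0,w_i,w_{i+1},\dots,w_{i'}$ in this order. Each of these agents receives its target, and the hub receives $s_i,\dots,s_{i'},p_{m+1}$. Altogether, every agent moves forward through its list and ends at its last entry.
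\end{proof}

\begin{lemma}\label{lem:sound}
If the instance has a solution, then the formula is satisfiable.
\end{lemma}
\begin{proof}
Fix a solution. Each helper swaps exactly once. This swap involves an object $y_i$ that only one hub can ever hold, so it is made with that hub. Hence, for each of its tasks, a hub takes the first entry from its initial holder, and it passes the last entry to its target holder, who keeps it. This has two consequences for every agent $w\in\{w_0,\dots,w_m\}$ of a gadget and every $j\in[1,m]$.
\begin{enumerate}
\item[(1)] If $w$ holds $p_j$, then it next receives $r_j$ or $q_j$ from the main hub. Indeed, $p_j$ is not the target of $w$. The side hub cannot take it, as it does not list $p_1$ and has already held $p_j$ if $j\ge2$. The main hub holds $r_j$ at some time, so its last object before $p_j$ is $r_j$ or $q_j$.
\item[(2)] If $w$ holds $r_j$, then it next receives $p_{j+1}$. Indeed, $r_j$ is not the target of $w$, and the main hub has already held it. The last object of the side hub before $r_j$ is $p_{j+1}$.
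\end{enumerate}
Call port $j$ \emph{active} if the main hub ever holds $q_j$. The side hub passes $q_j$ to its target holder. So at an active port, the main hub receives $q_j$ before the side hub does. In particular, it receives $q_j$ from $w_j$, in exchange for $r_j$.

We first show that every gadget has a run all of whose ports are active. By (1) and (2), agent $w_0$ holds $p_1,r_1,p_2,\dots$ until it receives some $q_i$ from the main hub. This must happen, since $w_0$ does not list $r_m$. Then port $i$ is active, and it is the first port of a run because $w_0$ lists $q_i$. Now let $j$ be an active port that is not the last of its run. Then $w_j$ holds $r_j$ and afterwards, by (2), $p_{j+1}$. As it does not list $r_{j+1}$, it next receives $q_{j+1}$ from the main hub by (1). So port $j+1$ is active. Thus the whole run of $i$ is active.

Next, the two ports of an occurrence are not both active. Let $q$ and $\bar q$ be their $q$-objects in the variable gadget and in the clause gadget, respectively. Since Early precedes Split, we have $\bar q\prec_a q$ and $q\prec_{\bar a}\bar q$. If both ports were active, then each of the following events would strictly precede the next:
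\[
a\text{ gets }q,\qquad \bar a\text{ gets }q,\qquad \bar a\text{ gets }\bar q,\qquad a\text{ gets }\bar q,\qquad a\text{ gets }q.
\]
This is impossible.

For each variable, choose a run all of whose ports are active, and make its literal false. Every clause has an active port. The other port of that occurrence is inactive, so it lies outside the chosen run of its variable. Its literal is therefore true.
\end{proof}

Variables that occur with only one sign can be eliminated from a 3-SAT formula, so Lemmas~\ref{lem:complete} and~\ref{lem:sound} prove the following.

\begin{proposition}\label{prop:hubs}
\ra{} is NP-complete on the class of graphs $K_{2,t}$.
\end{proposition}

Together with the hardness on cycles, this accounts for all classes with large blocks.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal G$ be a graph class closed under topological minors. If the blocks of the graphs in $\mathcal G$ have bounded size, then \sra{} on $\mathcal G$ is polynomial-time solvable. Otherwise it is NP-complete.
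\end{theorem}
\begin{proof}
The first part is Proposition~\ref{prop:blocks}. For every $t\ge3$, every sufficiently large 2-connected graph contains the cycle $C_t$ or $K_{2,t}$ as a topological minor~\cite[Proposition~9.4.2]{Die17}. If the blocks are unbounded, then $\mathcal G$ therefore contains infinitely many graphs of one of these two families, and by closure it contains the whole family. For cycles, apply Theorem~\ref{thm:lower}. For the graphs $K_{2,t}$, apply Proposition~\ref{prop:hubs} with the length bound $\lambda=n(n-1)/2$, which is no restriction by Observation~\ref{obs:path}.
\end{proof}

\section{Conclusion}
We studied how many rational swaps are needed to reach a given assignment. On cycles, the minimum is NP-hard to compute, and we gave an approximation scheme whose dependence on $\varepsilon$ is optimal under Gap-ETH, up to a constant factor in the exponent. Among classes closed under topological minors, long cycles and the graphs $K_{2,t}$ are the only sources of NP-hardness for the exact problem.

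Several questions remain. Our algorithm for blocks of size $\beta$ takes $n^{\Oh(\beta)}$ time, and we do not know whether the problem is fixed-parameter tractable in $\beta$. Both hardness constructions use long preference lists, so the length of the lists is another parameter worth studying. Finally, Lemma~\ref{lem:short} uses that all swaps cost the same. It would be interesting to know which costs on agents or edges still allow an approximation scheme.

\end{document}
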